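# The Price of Balancing a Causal Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how shallow a causal tree can be made, without changing its distribution, if we may add hidden variables with up to $K$ values. We answer this for every $N$-node Markov chain with a positive, nonsingular $k\times k$ transition matrix $M$. The least depth is $\Theta(N)$ for $k\le K<k^2$, it is $\Theta(\sqrt N)$ for $k^2\le K<\tau(M)$, and it is $\Theta(\log N)$ for $K\ge\tau(M)$. The threshold $\tau(M)$ is the nonnegative rank of an explicit tensor. It equals $k^3$ in the worst case and has order $k^3$ for a random chain. For weakly coupled chains it is within a constant factor of the tensor rank of $k\times k$ matrix multiplication. Thus the matrix multiplication exponent $\omega$ is also the exponent of the least price of balancing. The upper bounds extend to all causal trees, and the lower bounds extend to approximate representations.

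## 1 INTRODUCTION

The depth of a tree-structured Bayesian network controls how far evidence must travel. Delcher, Grove, Kasif and Pearl [DGKP95] observe that a causal tree of depth $D$ with $k$-valued variables supports updates and queries in $O(k^2D)$ time. They ask whether every causal tree has a balanced equivalent. They set this question aside and obtain logarithmic time from a contraction hierarchy that is not itself a causal tree. Later work on adaptive inference takes the same route [SAIM11].

If the new tree may use larger variables, a balanced equivalent exists. One cuts the tree recursively and records the values on the boundary of each piece, as in the balancing of tree decompositions [Bod89]. The closest earlier work is that of Zhang, Wang, Arenas and Van den Broeck [ZWAV25], who develop this method for structured probabilistic circuits and their latent trees. They reduce the depth to $O(\log N)$, and for a chain they record three variables at each cut, which takes $k^3$ states. Conversions between tree tensor formats have also been studied through the matrix ranks across edges [BBM15]. For a balanced recursive division of a chain into intervals, those ranks are only $k^2$.

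We are interested in the exact price. Given a budget of $K$ values per variable, what is the least depth of an equivalent causal tree? We know of no earlier answer, even for a binary chain.

Section 2 gives two constructions that apply to every causal tree. The first reaches depth $O(\sqrt N)$ with $k^2$ states. The second reaches depth $O(\log N)$ with a number of states given by a nonnegative tensor rank $\tau\le k^3$.

Section 3 shows that these constructions are optimal for each positive, nonsingular chain. The competing tree may have any shape, any degrees and any arrangement of the original variables. The result is as follows.

| States per variable | Least depth |
|---|---|
| $k\le K<k^2$ | $\Theta(N)$ |
| $k^2\le K<\tau(M)$ | $\Theta(\sqrt N)$ |
| $K\ge\tau(M)$ | $\Theta(\log N)$ |

Below the threshold, even approximation is of little use. Up to a constant factor in relative entropy, the best shallow tree is obtained by cutting the chain into independent pieces.

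In Section 4 we study the threshold. We show that $k^3$ states are necessary in the worst case, and that $k^3/22$ are necessary for almost all chains when $k$ is large. However, fast matrix multiplication balances every sufficiently weakly coupled tree with $k^{\omega+o(1)}$ states. This is so even though fast algorithms use subtraction and all the entries of our trees are probabilities. No positive, nonsingular chain admits a smaller exponent. Section 5 treats binary chains, where the threshold is always 8.

## 2 CAUSAL TREES

A causal tree is a rooted tree of finite random variables, with a prior at the root and a matrix of conditional probabilities on each edge [Pea88]. Rows are indexed by the value of the parent. Throughout, $T$ has $N$ nodes, each with $k\ge2$ values.

A **$K$-state tree** is a causal tree in which every variable has at most $K$ values. It is **equivalent** to $T$ if its nodes include the variables of $T$ and it gives them the same joint distribution. It then gives the same answer to every query under all evidence. For $K\ge k$, let $D(T,K)$ be the least depth of a $K$-state tree equivalent to $T$.

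We put no limit on the number of children of a node. The trees built in this section have $O(N)$ nodes, and they have bounded degree whenever $T$ does. It is convenient to describe them by unnormalized weights, using a standard fact.

**Lemma 1:** Assign nonnegative weight functions to the nodes and edges of a rooted tree of finite variables. If their product is not identically zero, then after normalization it is the distribution of a causal tree with the same nodes, edges and domains.

*Proof.* Let $\lambda_v(b)$ be the total weight of the subtree at $v$ when $v=b$. If the edge into $v$ has weight $w$, take the probability of $v=b$ given parent value $a$ proportional to $w(a,b)\lambda_v(b)$. A row that vanishes can be chosen arbitrarily. Take the prior proportional to $\lambda_{\rm root}$. The product telescopes. ∎

### 2.1 A SIMPLE FOLDING APPROACH

Both constructions use heavy paths [ST83]. In a subtree with $n$ nodes, start at its root $x_1$ and descend repeatedly to a child with the largest subtree. This gives a path $x_1,\dots,x_\ell$. Let $M_i$ be the matrix on $x_i\to x_{i+1}$. All other children of these nodes are called *light*. The subtree of a light child has at most $n/2$ nodes.

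For $i\le j$, a **pair node** $Y[i,j]$ holds two values $(y_i,y_j)$, or a single value if $i=j$. We make $x_i$ and $x_j$ its children, with weights that force $x_i=y_i$ and $x_j=y_j$. Each position on the path will be an endpoint of exactly one pair node, and the top pair node will hold $y_1$.

For each light child $z$ of $x_i$, we build the structure for the subtree of $z$ recursively. Its top node becomes a child of $x_i$, and the edge is weighted by the original matrix on $x_i\to z$. The prior of $T$ is a weight on the top node of the whole structure.

It remains to include each $M_i$ exactly once. We *fill* a pair node $Y[i,j]$ as follows. If $j=i$, there is nothing to do. If $j=i+1$, we give it the weight $M_i(y_i,y_j)$. If $j\ge i+2$, we can apply FOLD, which creates a child $Y[i+1,j-1]$ with edge weight

$$M_i(y_i,y_{i+1})\,M_{j-1}(y_{j-1},y_j),$$

and then fills that child.

**Theorem 2:** Every causal tree satisfies $D(T,k^2)=O(\sqrt N)$, with an absolute constant.

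*Proof.* Put $s=\lceil\sqrt n\rceil$, and cut the heavy path into at most $s$ segments of at most $s$ nodes. Create a pair node for the endpoints of each segment and fill it by folding. For consecutive segments, make $Y[j+1,j']$ a child of $Y[i,j]$ with edge weight $M_j(y_j,y_{j+1})$.

Every factor of the original distribution occurs once, so Lemma 1 gives an equivalent tree. Each $x_i$ lies at most $2s$ levels below the top. Hence the largest depth $d(n)$ produced from trees of at most $n$ nodes satisfies $d(n)\le2\lceil\sqrt n\rceil+1+d(\lfloor n/2\rfloor)$. This gives $d(n)=O(\sqrt n)$. ∎

### 2.2 THE SPLIT OPERATION

To do better we must divide a segment in two. This involves three edges of the path: one at each end and one in the middle. For $k\times k$ matrices $M_1,M_2,M_3$, define the $k^2\times k^2\times k^2$ tensor

$$\Delta(M_1,M_2,M_3)\big[(a,a'),(b,b'),(c,c')\big]=M_1(a',b)\,M_2(b',c)\,M_3(c',a).$$

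When the matrices are nonnegative, let $\tau(M_1,M_2,M_3)$ be its **nonnegative rank**. This is the least number of terms in a decomposition

$$\Delta(M_1,M_2,M_3)=\sum_r F_r\otimes G_r\otimes H_r \tag{1}$$

with nonnegative $k\times k$ matrices $F_r,G_r,H_r$. We abbreviate $\Delta(M,M,M)$ and $\tau(M,M,M)$ to $\Delta(M)$ and $\tau(M)$. Using one term for each value of $(a',b',c')$ shows that $\tau\le k^3$.

The tensor $\Delta(I)$ is the matrix multiplication tensor, whose trilinear form is $\operatorname{tr}(ABC)$. Let $R(k)$ be its rank over the reals, so that $R(k)=k^{\omega+o(1)}$ and $R(k)\ge 2k^2-1$ [BCS97]. From any real decomposition $\Delta(I)=\sum_rF_r\otimes G_r\otimes H_r$ we obtain

$$\Delta(M_1,M_2,M_3)=\sum_r(F_rM_1^{\rm T})\otimes(G_rM_2^{\rm T})\otimes(H_rM_3^{\rm T}). \tag{2}$$

This change of basis is invertible when the matrices are nonsingular. Thus every nonnegative, nonsingular $M$ satisfies

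$$k^2<R(k)\le\tau(M)\le k^3. \tag{3}$$

The operation SPLIT fills $Y[i,j]$ when $j\ge i+3$. Choose $m$ with $i+1\le m\le j-2$, and take a shortest decomposition (1) of $\Delta(M_i,M_m,M_{j-1})$. Give $Y[i,j]$ a new child $Z$ whose value is the index $r$. Give $Z$ the children $Y[i+1,m]$ and $Y[m+1,j-1]$, and fill them. The three new edges have weights

$$F_r(y_j,y_i),\qquad G_r(y_{i+1},y_m),\qquad H_r(y_{m+1},y_{j-1}).$$

Summing over $r$ gives exactly the three required factors,

$$M_i(y_i,y_{i+1})\,M_m(y_m,y_{m+1})\,M_{j-1}(y_{j-1},y_j).$$

**Theorem 3:** Suppose that $K\ge k^2$, and that $K\ge\tau(M_1,M_2,M_3)$ for all triples of edge matrices of $T$. Then $D(T,K)\le3+6\log_2N$.

*Proof.* For each heavy path, start with $Y[1,\ell]$. Use SPLIT when $j\ge i+3$ and FOLD when $j=i+2$. Equivalence follows from Lemma 1.

Give position $s$ a mass $w_s$ equal to one plus the number of nodes in the light subtrees of $x_s$. These masses sum to $n$. The *interior* of $Y[i,j]$ consists of the positions strictly between $i$ and $j$. In SPLIT, choose an interior position $\mu$ with at most half the interior mass on either side of it, and put $m=\min(\mu,j-2)$. The interior of each new pair node lies on one side of $\mu$. A pair node made by FOLD has empty interior.

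It follows that a pair node of generation $g$ has depth at most $2g$ and interior mass at most $n/2^g$. If $x_s$ is attached to such a node and $g\ge1$, then $s$ is interior to a node of generation $g-1$. So $g\le1+\log_2(n/w_s)$, and $x_s$ has depth at most $3+2\log_2(n/w_s)$.

A light subtree at $x_s$ has size $n'\le\min(w_s,n/2)$. Its top node therefore has depth at most

$$4+2\log_2(n/n')\le6\log_2(n/n').$$

The theorem follows by induction on $n$. ∎

With $K=k^3$ this recovers the known bound. We need the sharper form because $\tau$ turns out to be the exact threshold.

## 3 CHAINS

In this section $T$ is a chain $x_1\to\cdots\to x_N$ with any prior. Every edge has the same matrix $M$, which is nonsingular and has positive entries.

Let $T'$ be any $K$-state tree of depth $D$ that contains these variables. We do not yet assume that it is equivalent to $T$. Attach an exact copy below each $x_i$, and regard the copy as $x_i$. The chain variables are now distinct leaves of a tree of depth at most $h=D+1$.

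### 3.1 OBSTRUCTIONS

The **branches** at an internal node $v$ are the components of $T'-v$, including the one above $v$. **Step** $t$ is the pair $(x_t,x_{t+1})$. It **crosses** $v$ if its two variables lie in different branches. We then draw it as an arc from the branch of $x_t$ to the branch of $x_{t+1}$. Steps are **separated** if their indices differ pairwise by at least 3.

We use two kinds of obstruction.

1. A **2-obstruction** consists of two separated steps crossing one node.
2. A **3-obstruction** consists of three separated steps crossing one node, whose arcs either form a directed 3-cycle or do not form a triangle at all.

For two distributions $p,q$, write $\beta(p,q)=\sum\sqrt{pq}$. This is at most 1, with equality only if $p=q$.

**Lemma 4:** Let $W$ be the set of variables of a 2-obstruction, with $K<k^2$, or of a 3-obstruction, with $K<\tau(M)$. Assume $x_1,x_N\notin W$. Let $p$ be a conditional distribution of $W$ in $T$, given values of all other chain variables. Let $q$ be a conditional distribution of $W$ in $T'$, given values of any set of other chain variables. Then $\beta(p,q)\le1-c$, where $c>0$ depends only on $M$ and $K$.

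*Proof.* Given the value of the crossed node $v$, its branches are independent. This remains true after conditioning on leaves. So for any grouping of the branches, $q$ is a mixture of at most $K$ distributions under which the groups are independent.

Since the steps are separated, $p$ is proportional to the product, over the chosen steps $t$, of

$$M(x_{t-1},x_t)\,M(x_t,x_{t+1})\,M(x_{t+1},x_{t+2}),$$

where $x_{t-1}$ and $x_{t+2}$ are fixed. Each such factor is $M$ with its rows and columns rescaled by positive numbers.

Suppose the $r\in\{2,3\}$ arcs do not form a triangle. Their underlying multigraph is then bipartite, so we can divide the branches into two groups with every arc running between the groups. As a matrix, $p$ is a Kronecker product of $r$ nonsingular $k\times k$ matrices. Its rank is $k^r$, which exceeds $K$ by the hypothesis and (3).

Otherwise the arcs form a directed 3-cycle. Grouped by branch, $p$ is then $\Delta(M)$ with positive rescalings in each of its three indices. Its nonnegative rank is $\tau(M)>K$.

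In both cases $p$ lies outside the set of mixtures that contains $q$. This set is compact. Up to the order of the variables, only finitely many distributions $p$ and groupings can occur. Continuity of $\beta$ gives the uniform gap $c$. ∎

### 3.2 FINDING OBSTRUCTIONS

We next show that a shallow tree cannot avoid obstructions. The argument is purely combinatorial.

**Lemma 5:** Consider any $n$ consecutive chain variables. If $n>12h+2$, they contain a 2-obstruction. If $n>108h^2+2$, they contain a 3-obstruction.

*Proof.* Renumber these variables $x_1,\dots,x_n$ and ignore the others. Call an internal node *large* if its subtree contains three consecutive variables. Call it *outer* if its subtree contains $x_1$ or $x_n$. Ancestors of large nodes are large, the root is outer, and there are at most $2h$ outer nodes.

For each $i\le n-2$, the lowest common ancestor of $x_i,x_{i+1},x_{i+2}$ is large, and it is crossed by step $i$ or step $i+1$. Thus, if no node is crossed by more than $s$ steps,

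$$n-2\le2s\cdot(\text{number of large nodes}). \tag{4}$$

A *run* at $v$ is a maximal sequence of consecutive variables lying in one branch. It is *long* if it has at least three variables. Every run except the last is followed by an exit step, which crosses $v$. The exit steps of the first run and of the long runs are separated. Indeed, a long run ends at least three positions after any earlier run.

*Suppose there is no 2-obstruction.* Among any four steps, the first and last are separated, so we can take $s=3$. If a large node were not outer, then its branch at its parent would contain a long run that is neither first nor last. The steps entering and leaving this run would be a 2-obstruction. Hence all large nodes are outer, and (4) gives $n-2\le12h$.

*Suppose there is no 3-obstruction.* Any ten steps include four separated ones. Among four arcs, some three do not form a triangle. For if arcs $e_1,e_2,e_3$ and arcs $e_1,e_2,e_4$ both form triangles, then $e_3$ and $e_4$ join the same two branches, and $e_1,e_3,e_4$ do not form one. So we can take $s=9$.

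Three separated steps that leave three different branches at one node are always a 3-obstruction, because a triangle whose arcs have distinct tails is a directed cycle. Each large, non-outer child of $v$ supplies a long run with an exit step. Hence no node has three such children.

Moreover, a non-outer node $v$ cannot have two large children. The first run at $v$ lies in the branch above $v$, and its exit step would supply a third tail.

The large non-outer nodes therefore form at most $4h$ downward paths, each with at most $h$ nodes. There are at most $2h+4h^2\le6h^2$ large nodes in all, and (4) gives $n-2\le108h^2$. ∎

### 3.3 THE LEAST DEPTH

We can now prove our main result.

**Theorem 6:** Fix a positive, nonsingular transition matrix $M$ and an integer $K\ge k$. For the chain $T$ with $N$ nodes,

$$D(T,K)=\begin{cases}\Theta(N)&\text{if }K<k^2,\\ \Theta(\sqrt N)&\text{if }k^2\le K<\tau(M),\\ \Theta(\log N)&\text{if }K\ge\tau(M).\end{cases}$$

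In the first two cases the constants are absolute.

*Proof.* The upper bounds come from $T$ itself, Theorem 2 and Theorem 3.

Now let $T'$ be equivalent to $T$, so that the two trees have the same conditional distributions. By Lemma 4, the variables $x_2,\dots,x_{N-1}$ contain no obstruction of the relevant kind. Lemma 5 gives

$$N\le12(D+1)+4\quad\text{if }K<k^2,\qquad\qquad N\le108(D+1)^2+4\quad\text{if }K<\tau(M).$$

For the last case, suppose $r$ separated steps with indices in $[2,N-2]$ cross a node $v$. A random division of the branches into two groups cuts $r/2$ of these steps on average, so some division cuts at least that many. The rank argument in Lemma 4, applied to the cut steps, gives $k^{r/2}\le K$.

Hence at most $6\log_kK+2$ steps cross $v$ in all, and at most $6\log_kK+3$ of its branches contain chain variables. This holds at every node, so $N\le(6\log_kK+3)^{D+1}$. ∎

### 3.4 APPROXIMATE EQUIVALENCE

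One might hope that the threshold disappears when small errors are allowed. In fact the errors at different obstructions accumulate. Let $P$ and $Q$ be the distributions of $x_1,\dots,x_N$ in $T$ and $T'$.

**Theorem 7:** Fix $M$ as above, and let $k\le K<\tau(M)$. For $D\ge1$, put $L=D$ if $K<k^2$, and $L=D^2$ otherwise. There are constants $c_1,c_2>0$, depending only on $M$ and $K$, such that the following holds whenever $N\ge c_2L$. Every $K$-state tree of depth at most $D$ satisfies

$$\mathrm{TV}(P,Q)\ge1-e^{-c_1N/L},$$

and the minimum of $\mathrm{KL}(P\|Q)$ over these trees is $\Theta(N/L)$.

*Proof.* Let $n=12h+3$ in the first case and $n=108h^2+3$ in the second. Choose $m=\lfloor(N-1)/(n+1)\rfloor=\Omega(N/L)$ windows of $n$ consecutive variables, each preceded and followed by a variable that is in no window. Lemma 5 gives an obstruction $W_j$ in each window.

Let $y$ denote the values of the chain variables outside all the $W_j$. In $T$, the sets $W_j$ are independent given $y$. Lemma 4 therefore applies to the two conditional distributions of $W_j$ given $y,W_1,\dots,W_{j-1}$.

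Factor $P$ and $Q$ in the order $y,W_1,\dots,W_m$, and evaluate $\sum\sqrt{PQ}$ from the last factor backwards. Conditioning events that have probability zero in either tree contribute nothing. We obtain $\beta(P,Q)\le(1-c)^m$. The lower bounds follow from the standard inequalities $\mathrm{TV}\ge1-\beta$ and $\mathrm{KL}\ge-2\ln\beta$.

For the upper bound, cut the chain into $O(N/L)$ pieces, each representable at depth $D-1$. We use the piece itself in the first case. In the second we use Theorem 2, or single nodes if $D$ is small. Give each piece its true marginal, and hang the pieces independently from a constant root. The divergence is the sum of the mutual informations $I(x_t;x_{t+1})$ at the cuts, which is $O((N/L)\ln k)$. ∎

In particular, Theorem 6 remains true if equivalence is relaxed to total variation distance at most $0.99$, with constants that now depend on $M$ and $K$, as far as the first two cases are concerned.

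## 4 THE THRESHOLD

By (3), the threshold lies between the costs of the best and of the ordinary algorithm for multiplying matrices. We show that both ends of this range occur, the lower one up to a constant factor.

### 4.1 STRONG AND TYPICAL COUPLING

Let $\|M\|_*$ be the sum of the singular values of $M$, and let $\|M\|_F$ be its Frobenius norm. We use the norm-ratio method that Fawzi and Parrilo [FP15] introduced for the nonnegative rank of matrices. The trace estimate is the one that determines the nuclear norm of the matrix multiplication tensor [Der16].

**Proposition 8:** Every transition matrix satisfies $\tau(M)\ge(\|M\|_*/\|M\|_F)^6$.

*Proof.* Take a shortest decomposition (1) of $\Delta(M)$, and put $w_r=\|F_r\|_F\|G_r\|_F\|H_r\|_F$. Distinct terms have nonnegative inner products, so

$$\sum_rw_r^2\le\|\Delta(M)\|_F^2=\|M\|_F^6.$$

The singular value decomposition gives an orthogonal matrix $U$ with $\langle U,M\rangle=\|M\|_*$. Since $|\operatorname{tr}(ABC)|\le\|A\|_F\|B\|_F\|C\|_F$,

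$$\|M\|_*^3=\langle\Delta(U),\Delta(M)\rangle=\sum_r\operatorname{tr}(F_rUG_rUH_rU)\le\sum_rw_r\le\sqrt{\tau(M)}\,\|M\|_F^3.\qquad∎$$

At $M=I$ the bound equals $k^3$. By continuity it exceeds $k^3-1$ near $I$, so $\tau(M)=k^3$ for all $M$ close enough to $I$. Together with Theorems 2, 3 and 6, this settles the worst case.

**Corollary 9:** Fix $k$ and $K\ge k$. The maximum of $D(T,K)$ over all $N$-node causal trees with $k$-valued variables is $\Theta(N)$ for $K<k^2$, it is $\Theta(\sqrt N)$ for $k^2\le K<k^3$, and it is $\Theta(\log N)$ for $K\ge k^3$.

The corollary also holds if an equivalent tree need preserve only the distribution of the evidence leaves. To see this, give each variable of the hard chain a noiseless evidence leaf.

The coupling need not be strong for the cost to be cubic. Let $J$ be the all-ones matrix, and consider

$$M_\rho=\rho I+(1-\rho)J/k,\qquad0<\rho<1.$$

Its singular values are $1$ and $k-1$ copies of $\rho$. For $\rho\ge k^{-1/2}$ we have $\|M_\rho\|_*\ge k\rho$ and $\|M_\rho\|_F^2\le2k\rho^2$. Hence $\tau(M_\rho)\ge k^3/8$.

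Next let $M$ be a uniformly random stochastic matrix. Chafaï [Cha10] proves that the empirical distribution of the singular values of $\sqrt kM$ tends to the quarter-circle law on $[0,2]$, whose mean is $8/(3\pi)$. So $\|M\|_*\ge(8/(3\pi)-o(1))\sqrt k$ with probability tending to one. The squared row norms are independent, with mean $2/(k+1)$ and variance $O(k^{-2})$, so $\|M\|_F^2\to2$ in probability. Since $(8/(3\pi))^6/8>1/22$, we have $\tau(M)\ge k^3/22$ with probability tending to one.

### 4.2 WEAK COUPLING

Call $M$ **$\theta$-weak** if

$$M(a,b)=u(b)\,(1+E(a,b))$$

for a positive vector $u$ and a matrix $E$ with $|E|\le\theta$. Here $|\cdot|$ denotes the largest absolute entry. Such a matrix can still be nonsingular.

The idea is to write $\Delta$ as a constant plus a small signed tensor. A fast algorithm decomposes the signed part, and the constant absorbs the signs.

**Theorem 10:** Let $\Delta(I)=\sum_{r=1}^RF_r\otimes G_r\otimes H_r$ be any real decomposition, and put $\Gamma=\sum_r|F_r||G_r||H_r|$. If $M_1,M_2,M_3$ are $\theta$-weak with $\theta\le1/(7k^3\Gamma)$, then

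$$\tau(M_1,M_2,M_3)\le4(R+k^2+k).$$

*Proof.* Note that $\Gamma\ge1$, because $\Delta(I)$ has an entry equal to 1. Positive rescaling does not change nonnegative rank, so we may replace $M_i$ by $J+E_i$. Write $\mathbf 1$ for the all-ones tensor. Then

$$\Delta(J+E_1,J+E_2,J+E_3)=\mathbf 1+\Delta(E_1,J+E_2,J+E_3)+\Delta(J,E_2,J+E_3)+\Delta(J,J,E_3).$$

Define the *size* of a product term to be the product of the largest absolute entries of its three factors. The last three tensors decompose as follows.

1. By (2), the first is a sum of $R$ terms of total size at most $4k^3\Gamma\theta$.
2. Fixing $(c,c')$ writes the second as a sum of $k^2$ terms, each of size at most $2\theta$.
3. Fixing $a$ writes the third as a sum of $k$ terms, each of size at most $\theta$.

The total size is at most $7k^3\Gamma\theta\le1$. We can therefore write the whole tensor as

$$\sum_{s=1}^{R+k^2+k}\alpha_s\,(\mathbf 1+f_s\otimes g_s\otimes h_s),$$

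where $\alpha_s\ge0$, $\sum_s\alpha_s=1$, and $|f_s|,|g_s|,|h_s|\le1$. If the total size is less than 1, we enlarge the $\alpha_s$ and shrink the $f_s$ to compensate. Finally,

$$\mathbf 1+f\otimes g\otimes h=\frac14\sum_{\substack{\sigma\in\{\pm1\}^3\\ \sigma_1\sigma_2\sigma_3=1}}(J+\sigma_1f)\otimes(J+\sigma_2g)\otimes(J+\sigma_3h),$$

and every factor on the right is nonnegative. ∎

**Corollary 11:**

(a) The minimum of $\tau(M)$ over positive, nonsingular $k\times k$ transition matrices lies between $R(k)$ and $12R(k)$. Consequently

$$\omega=\lim_{k\to\infty}\frac{\log\min_M\tau(M)}{\log k}.$$

(b) For each $\gamma>\omega$ there is a constant $C$ with the following property. Every causal tree whose edge matrices are $k^{-C}$-weak has an equivalent $O(k^\gamma)$-state tree of depth at most $3+6\log_2N$.

*Proof.* For (a), the lower bound is (3). The matrix $M_\rho$ is $k\rho$-weak, so for small $\rho$ we can apply Theorem 10 with $R=R(k)\ge k^2$.

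For (b), fix $k_0\ge2$ and a decomposition for $k_0\times k_0$ matrices with at most $k_0^\gamma$ terms. Take its $\lceil\log_{k_0}k\rceil$-th Kronecker power and restrict it to $k\times k$ matrices. Both the number of terms and $\Gamma$ are multiplicative under Kronecker products, and neither increases under restriction. So the result has $O(k^\gamma)$ terms and $\Gamma=k^{O(1)}$. Now apply Theorems 10 and 3. ∎

The exponent $\omega$ is the same over the real and the complex numbers [BCS97]. It is less than $2.372$ [ADV+25], and a recent preprint gives $\omega\le9/4$ [Ope26]. Our proofs do not depend on its value.

Weak coupling arises naturally when a chain is sampled at long intervals. If $M$ is positive and nonsingular, then $M^t$ is nonsingular and tends to a positive matrix of rank one. Hence $\tau(M^t)=\Theta(R(k))$ for all sufficiently large $t$, even when $\tau(M)=k^3$.

## 5 EXAMPLE: A BINARY CHAIN

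For $k=2$ we have $R(2)=7$ [Str69, Win71], so (3) leaves the possibilities $\tau(M)=7$ and $\tau(M)=8$. It is natural to expect that weak coupling lets us use Strassen's algorithm to save one state. A parity argument rules this out.

Strassen's identity can be written as

$$\begin{aligned}\operatorname{tr}(ABC^{\rm T})={}&(A_{11}+A_{22})(B_{11}+B_{22})(C_{11}+C_{22})\\
&+(A_{21}+A_{22})B_{11}(C_{21}-C_{22})+A_{11}(B_{12}-B_{22})(C_{12}+C_{22})\\
&+A_{22}(B_{21}-B_{11})(C_{11}+C_{21})+(A_{11}+A_{12})B_{22}(C_{12}-C_{11})\\
&+(A_{21}-A_{11})(B_{11}+B_{12})C_{22}+(A_{12}-A_{22})(B_{21}+B_{22})C_{11}.\end{aligned}$$

Suppose the inputs have rank one, say $A_{ij}=a_ia'_j$, $B_{ij}=b_ib'_j$ and $C_{ij}=c_ic'_j$. Multiply the last six terms together. The factors involving $A$, $B$ and $C$ have respective products

$$\begin{aligned}&-\big[a_1a_2(a_1-a_2)\,a'_1a'_2(a'_1+a'_2)\big]^2,\\
&-\big[b_1b_2(b_1-b_2)\,b'_1b'_2(b'_1+b'_2)\big]^2,\\
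&-\big[c_1c_2(c_1+c_2)\,c'_1c'_2(c'_1-c'_2)\big]^2.\end{aligned}$$

The full product is at most zero. Thus *on rank-one inputs, the seven terms are never all positive.*

We now use de Groote's uniqueness theorem [dG78]; see [Bur14, Theorem 3] for a statement in characteristic zero. It says that every real expression of $\operatorname{tr}(ABC)$ as a sum of seven products of linear forms is obtained from Strassen's, up to the order of the terms, by a symmetry of the trace. These symmetries are generated by cyclic shifts, by $(A,B,C)\mapsto(C^{\rm T},B^{\rm T},A^{\rm T})$, and by

$$(A,B,C)\mapsto(U_1AU_2^{-1},\,U_2BU_3^{-1},\,U_3CU_1^{-1})$$

with real invertible $U_i$. They all preserve rank one. So the italicized statement holds for every seven-term identity.

**Theorem 12:** Every nonsingular $2\times2$ transition matrix has $\tau(M)=8$. Hence every positive, nonsingular binary chain has least depth $\Theta(N)$ with 2 or 3 states, $\Theta(\sqrt N)$ with 4 to 7 states, and $\Theta(\log N)$ with 8 or more.

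*Proof.* Suppose $\tau(M)=7$. Reading (1) as an identity of trilinear forms gives

$$\operatorname{tr}(AMBMCM)=\sum_{r=1}^7\langle F_r,A\rangle\langle G_r,B\rangle\langle H_r,C\rangle,$$

where all the $F_r,G_r,H_r$ are nonnegative and nonzero. Every term is positive at $A=B=C=J$.

Substitute $AM^{-1},BM^{-1},CM^{-1}$ for $A,B,C$. This gives a seven-term identity for $\operatorname{tr}(ABC)$ whose terms are all positive at $A=B=C=JM$. But $JM$ has rank one, which is a contradiction. The depths follow from Theorem 6. ∎

## 6 CONCLUSION

We have determined the least depth of an equivalent causal tree, up to constant factors, for every positive, nonsingular chain and for the worst case over all causal trees. The number of states needed for logarithmic depth is identified exactly.

These are results about representation, and they do not give a faster update algorithm. They do help explain why it pays to leave the class of causal trees. The hierarchy of [DGKP95] stores $k^2$ numbers per node and performs a matrix product as an operation. A balanced causal tree must express that product through the values of a single variable. This takes at least $R(k)$ values, and typically a constant fraction of $k^3$.

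Two quantitative questions remain. For the chains $M_\rho$, the threshold has order $k^3$ when $\rho\ge k^{-1/2}$, and its exponent approaches $\omega$ when $\rho$ is a sufficiently small power of $1/k$. We do not know the exponent in between. We also do not know the least $k$ for which some nonsingular chain has $\tau(M)<k^3$. Corollary 11 shows that such a $k$ exists, and Theorem 12 shows that it is not 2.
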